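# Cross-RELIEF for Feature Selection with Noisy Labels: Algorithm, Optimality and the Limits of Criterion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** RELIEF and its iterative version judge features by comparing neighboring patterns. We determine how many training patterns feature selection needs, by this or any other method. Suppose that the class probability depends on $k$ of $d$ discrete features with $q$ values each, and that the distribution is otherwise arbitrary. Put $n=q^k$ and $t=\log\binom dk$. We prove that selecting $k$ features with squared loss at most $\varepsilon$ takes, up to absolute constants,

$$\min\left\{\frac{n^{6/7}t^{1/7}}{\varepsilon^{8/7}},\ \frac{n^{7/8}t^{1/8}}{\varepsilon}\right\}+\frac t\varepsilon$$

patterns. Learning a classifier takes at least order $n$ patterns, so selection is polynomially cheaper even with dependent features and noisy labels. The optimum is attained by Cross-RELIEF, which examines nearest misses in one feature space through their neighbors in another. We also prove that every criterion that scores subsets separately needs $n^{1-o(1)}$ patterns to rank them reliably.

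**Keywords:** Feature selection, RELIEF, label noise, sample complexity, filter and wrapper methods.

## I. Introduction

A feature selection algorithm is most useful when data are scarce. If there are enough patterns to train an accurate classifier on each candidate subset, validation will identify a good subset. It is much less clear whether good features can be identified before any classifier can be trained on them.

RELIEF [2] suggests that they can, since it only compares patterns with their nearest hits and misses. Sun [1] interpreted it as maximizing a margin objective, and developed I-RELIEF to address two difficulties: labels are noisy, and nearest neighbors change with the feature space. That paper asked for a rigorous treatment of feature selection and observed that classification error is an incomplete measure of its quality. Its theorems concern convergence of the iteration and leave the required sample size open.

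Some answers are known. Let $n$ be the number of joint values of $k$ features, and let $t$ be the logarithm of the number of candidate subsets. Selection through learning costs order $n+t$ patterns at fixed accuracy (see [5], [6]). For binary features and deterministic labels, Beretta, Harms and Koch [7] proved that the optimal order is $\sqrt{nt}+t$. Their algorithm discards a subset when two patterns agree on it but have different labels. With noisy labels, this rule also discards the correct subset. Recovery guarantees for iterative reweighting [9], [10] allow noise, but use independence assumptions or structural conditions on the signal.

Conditional independence testing is the other close line of work. Canonne, Diakonikolas, Kane and Stewart [8] found the exponents $6/7$ and $7/8$ for testing two binary variables given an $n$-valued one (see also [16]). This does not solve the selection problem. A wrong subset may be disjoint from the right one, and no single added feature need improve it. Comparing the two subsets involves an $n\times2\times n$ table, for which the bounds in [8] exceed the cost of learning.

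In Section II we state the optimal sample size. Section III gives an algorithm attaining it, and Section IV proves the lower bound. Section V shows that criterion functions cannot make the same comparisons. Section VI discusses computation, and Section VII concludes.

### A. Main Contributions

- On the algorithmic side, we turn the disagreement between neighbors in different feature spaces into a test. The resulting algorithm selects features from polynomially fewer patterns than learning requires. It needs no independence, faithfulness or noise-level assumption.
- On the theoretical side, we prove that its sample size is optimal simultaneously in the number of features, the subset size, the alphabet size and the accuracy. We also prove a polynomial separation from all methods that rank subsets by separate scores.

## II. Statistical Approach to Feature Selection

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^N$ be independent draws from a distribution $P$ on $\{0,\dots,q-1\}^d\times\{0,1\}$. For a feature subset $S$, define

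$$\eta=P(Y=1\mid X),\qquad \eta_S=P(Y=1\mid X_S),\qquad \Delta(S)=\mathrm E(\eta-\eta_S)^2 .$$

Thus $\Delta(S)$ is the increase in the best achievable squared error caused by keeping only $S$. The increase in Bayes classification error is at most $\mathrm E|\eta-\eta_S|\le\sqrt{\Delta(S)}$.

We call $S$ *sufficient* if $\Delta(S)=0$. Let $\mathcal P$ be the class of all distributions with a sufficient subset of size $k$. The possible values of $X_S$ are called the *cells* of $S$. Logarithms are natural, and

$$n=q^k,\qquad t=\log\binom dk,\qquad F(n,t,\varepsilon)=\min\left\{\frac{n^{6/7}t^{1/7}}{\varepsilon^{8/7}},\frac{n^{7/8}t^{1/8}}{\varepsilon}\right\}+\frac t\varepsilon .$$

**Theorem 1.** *Let $q\ge2$, $k\ge1$, $d\ge100k$ and $0<\varepsilon\le5\cdot10^{-6}$. Let $N^*$ be the least sample size at which some algorithm returns, for every $P\in\mathcal P$, a set $\hat S$ of $k$ features with $\Delta(\hat S)\le\varepsilon$ with probability at least $2/3$. Then*

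$$c\,F(n,t,\varepsilon)\le N^*\le C\,F(n,t,\varepsilon)$$

*for absolute constants $c,C>0$.*

For fixed $\varepsilon$ and $t\le n$, the answer is $\Theta(n^{6/7}t^{1/7})$. Theorem 1 follows from Theorems 2 and 3 below.

## III. Cross-RELIEF Algorithm

### A. Algorithm

Two patterns that agree on $S$ but have different labels are nearest misses in the space $S$. Their disagreement may be noise, or it may show that $S$ has lost information. To decide, we consult their neighbors in a second space $R$. If $S$ is sufficient, those neighbors cannot predict which of the two patterns has label 1. Fig. 1 turns this observation into a test.

> **Cross-RELIEF Algorithm**
>
> (1) **Initialization:** given $\mathcal D$, $M$ candidate subsets and $\delta\in(0,1)$, set $\tau=\log(6M/\delta)$. Draw $K\sim\mathrm{Poisson}(N/2)$ and keep the first $K$ patterns. If $K>N$, return any candidate.
>
> (2) **for** each ordered pair $(S,R)$ of candidates
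>
> (3) Group the patterns by $X_R$. In a group of size $c$, taken in sample order, call the first $\lfloor c/2\rfloor$ patterns *voters* and the next $\lfloor c/2\rfloor$ *probes*.
>
> (4) For each probe $i$, let $g_i$ be the mean label of the voters in its group.
>
> (5) Regroup the probes by $X_S$. Let $z_i$ be $g_i$ minus the mean of $g$ over its new group.
>
> (6) Compute $T=\sum_i z_iY_i$. Declare that $R$ *refutes* $S$ if $T>\sqrt\tau\,\|z\|_2$.
>
> (7) **end**
>
> (8) Return an unrefuted candidate, or any candidate if there is none.

Fig. 1. Pseudo-code of Cross-RELIEF. The accuracy $\varepsilon$ is not an input.

### B. Sample Size Analysis

**Theorem 2.** *Suppose that every candidate has at most $n$ cells and that some candidate is sufficient. There is an absolute constant $C$ such that, if $0<\varepsilon\le1$ and $N\ge C\,F(n,\tau,\varepsilon)$, Cross-RELIEF returns $\hat S$ with $\Delta(\hat S)\le\varepsilon$ with probability at least $1-\delta$.*

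For the analysis, imagine an infinite supply of patterns, so that the tests are defined for every $K$. Put $\xi_i=Y_i-\eta(X_i)$. Given the feature vectors, Hoeffding's inequality gives, for every fixed vector $w$,

$$\Pr\big(\langle w,\xi\rangle>s\|w\|\big)\le e^{-2s^2}. \tag{1}$$

The proof rests on three lemmas.

**Lemma 1.** *If $S$ is sufficient, then any given $R$ refutes $S$ with probability at most $e^{-\tau}$.*

*Proof.* Condition on $K$, the feature vectors and the voters' labels. This fixes $z$. On each $S$-group, $\eta$ is constant and $z$ sums to zero. Hence $T=\langle z,\xi\rangle$, and (1) applies. ■

Let $\Pi$ be the orthogonal projection that centers a vector indexed by the probes within each $S$-group. Write $h=(\eta(X_i))_{i\text{ a probe}}$ and $D=\|\Pi h\|^2$.

**Lemma 2.** *Let $R$ be sufficient, and condition on $K\le N$ and the feature vectors. If*

$$D\ge36\big(\tau+\sqrt{\tau\min(N,n)}\big),$$

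*then $R$ refutes $S$ with probability at least $1-3e^{-\tau}$.*

*Proof.* There are $m\le\min(N,n)$ groups of $R$ that contain probes. Let group $v$ have $r_v$ voters and $r_v$ probes, and let $e_v$ be the mean of $\xi$ over its voters. Since $R$ is sufficient, $g=h+e$, where $e$ equals $e_v$ on the probes of group $v$. Therefore

$$T=D+\langle\Pi h,e\rangle+\langle z,\xi\rangle .$$

Each of the following bounds fails with probability at most $e^{-\tau}$.

First, $\langle z,\xi\rangle\ge-\sqrt\tau\|z\|$, by (1) conditionally on the voters' labels.

Second, $\langle\Pi h,e\rangle\ge-\sqrt{\tau D}$. Indeed, this is a linear form in the voters' noise, and its coefficient vector has squared norm

$$\sum_v\frac1{r_v}\Big(\sum_{\text{probes }i\in v}(\Pi h)_i\Big)^2\le D .$$

Third, $\|e\|^2=\sum_vr_ve_v^2\le2m+\tau$. Here (1) gives $\Pr(r_ve_v^2>x)\le2e^{-2x}$, so $\mathrm E\exp(r_ve_v^2)\le3$. The bound follows from independence and Markov's inequality.

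When all three hold, $\|z\|\le\sqrt D+\sqrt{2m+\tau}$. Thus

$$T-\sqrt\tau\|z\|\ge D-3\sqrt{\tau D}-2\sqrt{\tau(2m+\tau)}\ge\frac D2-3\sqrt{\tau m}-2\tau>0 .\qquad■$$

**Lemma 3.** *If $R$ is sufficient and $\Delta(S)\ge\varepsilon$, then $\Pr(D<B)\le e^{-B/9}$, where*

$$B=\frac{N\varepsilon}{864}\min\Big\{1,\frac{N\varepsilon}{8n}\Big\}^3 .$$

*Proof.* See the Appendix.

*Proof of Theorem 2.* We first check that, for a large enough $C$,

$$B\ge36\big(\tau+\sqrt{\tau\min(N,n)}\big). \tag{2}$$

Put $x=N\varepsilon$, so that $x\ge C\tau$. If $x\ge8n$, then $B=x/864$ and $\tau+\sqrt{\tau n}\le x/C+x/\sqrt{8C}$, which gives (2).

If $x<8n$, then $\tau\le\min(N,n)$, so the right side of (2) is at most $72\sqrt{\tau\min(N,n)}$. The assumption on $N$ gives either $x^8\ge C^7n^6\tau N$ or $x^8\ge C^8n^7\tau$. In both cases

$$x^4/n^3\ge C^{7/2}\sqrt{\tau\min(N,n)} .$$

Since $B=x^4/(864\cdot512\,n^3)$, (2) follows.

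Fix a sufficient candidate $S^*$. The Poisson tail bound gives $\Pr(K>N)\le e^{-N/6}\le e^{-\tau}$. By Lemma 1, $S^*$ is refuted with probability at most $Me^{-\tau}$. By (2) and Lemmas 2 and 3, the probability that $K\le N$ and $S^*$ fails to refute some $S$ with $\Delta(S)>\varepsilon$ is at most $4Me^{-\tau}$.

Outside these events, an unrefuted candidate exists and every such candidate has loss at most $\varepsilon$. Their total probability is at most $6Me^{-\tau}=\delta$. ■

With all $k$-subsets as candidates and $\delta=1/3$, we have $\tau=t+\log18\le2t$. This proves the upper bound in Theorem 1.

### C. Relation to RELIEF and Other Tests

The statistic can be written as

$$T=\sum_{S\text{-groups }u}\frac1{|u|}\sum_{\substack{i,j\in u\\Y_i=1,\ Y_j=0}}(g_i-g_j).$$

It is a margin summed over nearest misses in the space $S$, and measured by neighbor votes in the space $R$. A RELIEF update involves three patterns, whereas a term of $T$ involves at least four.

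Correlating residuals with an out-of-sample prediction is also the idea behind the projected covariance measure [11]. Selecting an unrefuted candidate follows the testing approach to model selection [12]. Our analysis differs in that neither regression function has to be estimated consistently.

## IV. Lower Bound

The lower bound also covers the first stage of the two-stage strategy suggested in [1], where an algorithm may keep many extra features.

**Theorem 3.** *Under the assumptions of Theorem 1, put $G=\lfloor d/k\rfloor$. Suppose that an algorithm returns at most $k\sqrt G/10$ features and achieves $\Delta(\hat S)\le\varepsilon$ with probability at least $2/3$ for every $P\in\mathcal P$. Then $N\ge c\,F(n,t,\varepsilon)$ for an absolute constant $c>0$.*

### A. An Information Bound

Form $k$ disjoint blocks of $G$ features. Let $J=\{j_1,\dots,j_k\}$ contain one feature from each block, chosen independently and uniformly. Note that $k\le t\le2k\log G$.

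**Lemma 4.** *Suppose that the data have law $P_J$ given $J$, and that one law $Q$ satisfies $\mathrm{KL}(P_J\|Q)\le t/2000$ for all $J$. Then any output with $|\hat S|\le k\sqrt G/10$ satisfies $\Pr(|\hat S\cap J|\ge k/2)\le1/10$.*

*Proof.* Consider a fixed admissible $S$ with $s_\ell$ features in block $\ell$. Then

$$\mathrm E_J\,G^{|S\cap J|/2}\le\prod_\ell(1+s_\ell/\sqrt G)\le e^{k/10}.$$

Apply the entropy inequality $\mathrm E_Pf\le\mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^f$, where under $P'$ the data have law $Q$ and are independent of $J$. This yields

$$\tfrac12\log G\cdot\mathrm E|\hat S\cap J|\le t/2000+k/10 .$$

Since $G\ge100$, we get $\mathrm E|\hat S\cap J|\le k/20$. Markov's inequality completes the proof. ■

For the term $t/\varepsilon$, take $X$ uniform on $\{0,1\}^d$ and

$$\eta=\tfrac12+\sqrt{2\varepsilon}\,(-1)^{\sum_{j\in J}X_j}.$$

Every $S\not\supseteq J$ has $\Delta(S)=2\varepsilon$. The divergence from the law with independent fair labels is at most $8N\varepsilon$. Lemma 4 therefore forces $N>t/(16000\varepsilon)$.

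This proves Theorem 3 when $n<6t$. From now on, assume $n\ge6t$, so that $n\ge6k$.

### B. Construction

We borrow two ideas from [8]: matching three moments, and masking light cells with heavy ones. Two further things are needed here. The many decoy features must reveal nothing about the label bias, and all $k$ relevant features must be hidden at once.

**A pair of local laws.** Let $A,A'$ be uniform on $\{0,1/2\}$, and let $s,s'$ be uniform signs, all independent. Give two signs $(U,W)$ the law

$$\Pr(U=u,W=w)=\tfrac14(1+\alpha u+\beta w+\gamma uw),$$

with one of the following random parameter choices:

$$\text{inert: }(\alpha,\beta,\gamma)=(As,\ A's',\ AA'ss'),\qquad\text{active: }(\alpha,\beta,\gamma)=(As,\ As',\ ss'/8).$$

All four probabilities are positive in both cases. Under an inert law, $U$ and $W$ are independent and each outcome has probability at least $1/16$. Under an active law,

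$$|\mathrm{Cov}(U,W)|=|1/8-A^2|=1/8. \tag{3}$$

**Lemma 5.** *After averaging over the parameters, samples of size at most three have the same law in the active and inert cases.*

*Proof.* The probability of such a sample is a polynomial of degree at most three in $(\alpha,\beta,\gamma)$. By sign symmetry, the only nonconstant monomials with nonzero mean are $\alpha^2,\beta^2,\gamma^2$ and $\alpha\beta\gamma$. In both cases their means are $1/8,1/8,1/64$ and $1/64$. ■

**Edges.** An *edge of direction* $\ell$ is a pair of words in $\{0,\dots,q-1\}^k$ that agree outside position $\ell$ and have letters $2i,2i+1$ there, for some $i$. Each direction has at least $n/3$ edges, and these are disjoint.

Put $m=\lfloor n/(6k)\rfloor$, so that $n/12\le km\le n/6$. Choose $m$ edges in each direction, all mutually disjoint. A greedy choice works, because fewer than $n/3$ words are covered before any step. Fix also an uncovered word, called the *spare word*.

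**Patterns.** A pattern on an edge of direction $\ell$ is generated as follows.

- For $\ell'\ne\ell$, every feature in block $\ell'$ equals the edge's letter at position $\ell'$.
- Each feature $j$ in block $\ell$ takes one of the edge's two letters at position $\ell$, according to a sign $W_j$.
- The pair $(2Y-1,W_{j_\ell})$ follows an active or an inert law.
- The other signs $W_j$ are independent of this pair and of each other. Their means are independent copies of $As$.

All parameters are drawn once per edge, independently across edges. At the spare word, each block repeats its letter and $Y=0$. Features outside the blocks are zero.

The value of $X_J$ identifies the edge and its sign $W_{j_\ell}$, or else identifies the spare word. Hence $J$ is sufficient for every mixture of these pattern laws.

If $j_\ell\notin S$, then on an active edge of direction $\ell$ the vector $X_S$ is independent of $\eta$. By (3), the conditional loss on that edge satisfies

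$$\mathrm E[(\eta-\eta_S)^2\mid\text{edge}]\ge\mathrm{Var}(\eta\mid\text{edge})\ge\tfrac14\cdot\tfrac1{64}=\tfrac1{256}. \tag{4}$$

**Weights.** Set

$$\pi=\frac{\min(N,n)}{100n},\qquad\lambda=2\cdot10^5\,\frac{N\varepsilon}n .$$

Independently, make each edge inert with weight 1 with probability $\pi$, and active with weight $\lambda$ otherwise. Give the spare word weight $10N$. Normalizing the weights defines a random $P\in\mathcal P$.

### C. Proof of Theorem 3

Suppose that

$$N\le c_0\min\{n^{6/7}t^{1/7}\varepsilon^{-8/7},\ n^{7/8}t^{1/8}\varepsilon^{-1}\}$$

for a small absolute constant $c_0$. Then $\lambda\le1$ and

$$(N\varepsilon)^8\le c_0^7\,n^6\,t\min(N,n). \tag{5}$$

At each edge and at the spare word, draw a Poisson number of patterns with mean equal to its weight. In random order, these patterns are independent draws from $P$. With probability at least $0.98$ there are at least $N$ of them, and we give the first $N$ to the algorithm. Otherwise we output the empty set.

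Let $P_J$ be the law of all the data, averaged over the edge types and parameters. Define $Q$ with the same law of counts, but with inert pattern laws on every edge. Then $Q$ does not depend on $J$. Under both laws, different edges are independent.

Consider one edge. Its count equals $i$ with probability at least $\pi e^{-1}/i!$. It is active and has count $i$ with probability at most $\lambda^i/i!$. Given that count, the $\chi^2$-divergence between the averaged active and inert laws is zero for $i\le3$, by Lemma 5. It is always at most $16^i$, since the likelihood ratio is at most $16^i$. Thus the divergence for this edge is at most

$$\sum_{i\ge4}\frac{(\lambda^i/i!)^2}{\pi e^{-1}/i!}\,16^i\le\frac{e^{17}\lambda^8}{\pi}.$$

Using $\mathrm{KL}\le\chi^2$ and (5), we obtain, for an absolute $C_1$ and small enough $c_0$,

$$\mathrm{KL}(P_J\|Q)\le\frac{C_1(N\varepsilon)^8}{n^6\min(N,n)}\le\frac t{2000}.$$

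Lemma 4 shows that $|\hat S\cap J|<k/2$ with probability at least $0.9$.

By Markov's inequality, with probability at least $0.96$ there are at most $\min(km,N)/4$ inert edges. The total weight is then at most $11N$, because $n\lambda\le N$. When both events occur, at least $km/4\ge n/48$ active edges lie in directions $\ell$ with $j_\ell\notin\hat S$. By (4),

$$\Delta(\hat S)\ge\frac n{48}\cdot\frac\lambda{11N}\cdot\frac1{256}>\varepsilon .$$

The algorithm therefore receives $N$ patterns and fails with probability at least $0.84$, averaged over $P\in\mathcal P$. This is a contradiction. Combined with the bound $N>t/(16000\varepsilon)$, it proves the theorem. ■

## V. Limits of Criterion Functions

A *criterion* gives a subset $S$ a real score computed from $\{((X_i)_S,Y_i)\}_{i=1}^N$. The scoring rule may depend on $S$. Examples include the cross-validated accuracy of any wrapper [3], any estimate of the mutual information between $X_S$ and $Y$ from these data, and the margin objectives of [1], [4] maximized over weights supported on $S$.

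**Theorem 4.** *Fix $\kappa\in(0,1)$. Let $n=q^k$ be sufficiently large in terms of $\kappa$, and let $N\le n^{1-\kappa}$. Let $S_1,S_2$ be disjoint $k$-subsets with arbitrary criteria $\Phi_1,\Phi_2$. Prefer $S_2$ if $\Phi_2>\Phi_1$, and $S_1$ otherwise. Then there is a distribution for which:*

- *one subset is sufficient and has Bayes error below $1\%$;*
- *the other has Bayes error above $49\%$, and is preferred with probability at least $1/5$.*

By Theorem 2, Cross-RELIEF chooses correctly between any such pair, with probability $0.99$, from $O(n^{6/7})$ patterns.

*Proof.* We use moment matching of the kind developed for support-size estimation [13]. Fix an integer $r\ge1$ with $(r+2)\kappa>1$. For $l=0,\dots,r$, put $x_l=1+100\cdot2^rl$, and let $p_l$ be probabilities proportional to $\binom rl/x_l^2$. An $r$-th finite difference annihilates polynomials of degree below $r$, so

$$\sum_l(-1)^lp_lx_l^i=0,\qquad2\le i\le r+1. \tag{6}$$

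Also,

$$\omega:=\frac{\sum_{l\text{ odd}}p_lx_l}{\sum_lp_lx_l}\in(0,0.01].$$

*The distributions.* One subset is called strong and the other weak. Every cell of each subset independently draws an index $l\sim p$ and a fair bit, and receives weight $x_l$. In the strong subset, a cell with even $l$ has its bit as its *class*, and a cell with odd $l$ has class $*$. In the weak subset, the roles of even and odd are exchanged. For each subset, condition on all three classes being nonempty. This changes its law by $o(1)$ in total variation.

To generate a pattern, draw a fair label $Y$. Independently, draw

$$(Z_{\rm strong},Z_{\rm weak})=(1,1),\ (1,0),\ (0,0)\quad\text{with probabilities}\quad\omega,\ 1-2\omega,\ \omega .$$

For each subset, independently draw a cell in proportion to weight, from class $Y$ if its $Z$ is 1 and from class $*$ otherwise. All remaining features are constant.

If $Z_{\rm strong}=1$, the strong cell determines $Y$. Otherwise both cells are independent of $Y$. Thus the strong subset is sufficient, and the two Bayes errors are $\omega/2$ and $(1-\omega)/2$. Let $\Pr_i$ denote probability when $S_i$ is strong, averaged over the cells.

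*Step 1: the data restricted to one subset have the same law, up to $o(1)$ in total variation, whether it is strong or weak.*

Compare with the model that draws from all cells in proportion to weight, using the class as the label, or a fair label for class $*$. Given the cells, the two models differ only in their three class probabilities. These differ by $O_P(n^{-1/2})$ and have positive limits. The divergence between the samples is therefore $O_P(N/n)$, which tends to zero.

Except with probability $o(1)$, the latter model can be simulated from independent Poisson cell counts with means $\theta x_l$, where $\theta=2n^{-\kappa}$. For a cell with count $c$, let $H_c$ be the law of $c$ copies of one fair bit, and let $H'_c$ be the law of $c$ independent fair bits. At count $c$, the strong and weak laws differ by

$$(H_c-H'_c)\sum_l(-1)^lp_l\,e^{-\theta x_l}\frac{(\theta x_l)^c}{c!}.$$

This vanishes for $c\le1$. For $2\le c\le r+1$, Taylor expansion and (6) show that it is $O(\theta^{r+2})$. Larger counts have total probability $O(\theta^{r+2})$. Summing over cells gives total variation $O(n\theta^{r+2})=o(1)$.

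*Step 2: given the label vector $\mathbf Y$, the two scores are nearly independent.*

The two binary variables $Z$ have correlation $\rho=\omega/(1-\omega)\le1/99$. For independent copies of such a pair, any function of the first coordinates and any function of the second have correlation at most $\rho$ in absolute value [14]. Given $\mathbf Y$, each score depends only on its own $Z$-sequence and its own independent randomness. Hence events $E_1,E_2$ determined by $\Phi_1,\Phi_2$, respectively, satisfy

$$\Pr\nolimits_i(E_1\cap E_2\mid\mathbf Y)\ge\Pr\nolimits_i(E_1\mid\mathbf Y)\Pr\nolimits_i(E_2\mid\mathbf Y)-\rho/4. \tag{7}$$

*Step 3: comparison.* Let $s(\mathbf Y)$ be a conditional median of $\Phi_1$ under $\Pr_1$, and put $b=\Pr_1(\Phi_2>s)$. Applying (7) to $\{\Phi_1\le s\}$ and $\{\Phi_2>s\}$ gives

$$\Pr\nolimits_1(\Phi_2>\Phi_1)\ge b/2-\rho/4 .$$

Now apply (7) under $\Pr_2$ to $\{\Phi_1\ge s\}$ and $\{\Phi_2\le s\}$. The label vector has the same law under both hypotheses. By Step 1, each conditional probability differs from its value under $\Pr_1$ by $o(1)$ in mean. Therefore

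$$\Pr\nolimits_2(\Phi_1\ge\Phi_2)\ge(1-b)/2-\rho/4-o(1).$$

For large $n$, the two error probabilities sum to more than $2/5$. One of them exceeds $1/5$, and it does so for some fixed draw of the cells. ■

This construction also shows why Theorem 2 needs a sufficient candidate. Make the two variables $Z$ independent, keeping their marginals. The two Bayes errors are unchanged, but the restricted samples are now independent given $\mathbf Y$. By Step 1, the full data laws then differ by $o(1)$. No method can reliably choose the better subset from $n^{1-\kappa}$ patterns in that case.

## VI. Computational Complexity

With hashing, one comparison takes $O(Nk)$ operations, so Cross-RELIEF takes $O(M^2Nk)$. Over all $k$-subsets this is an exhaustive search, and it does not have the computational efficiency of RELIEF. The class $\mathcal P$ includes noisy parities of $k$ features, for which no $d^{o(k)}$-time algorithm is known. The method is therefore best suited to comparing a short list of subsets.

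## VII. Conclusion

We have determined the sample complexity of distribution-free selection of discrete features with noisy labels, up to absolute constants. At fixed accuracy, the exponent of $n$ is $6/7$, compared with $1/2$ for deterministic labels and $1$ for learning. Cross-RELIEF attains it by using neighbors in two feature spaces together. Ranking subsets by separate scores has exponent $1$ in the worst case.

The results are theoretical, and the constants have not been optimized. Two questions remain open:

1. Which assumptions on continuous features allow a similar gap between selection and learning?
2. When can an iteration in the style of I-RELIEF propose the challengers $R$, retaining the optimal sample size without exhaustive search?

## VIII. Appendix – Proof of Lemma 3

We use the following special case of the lower-tail inequality for self-bounding functions.

**Theorem 5 (McDiarmid and Reed [15]).** *Let $Z\ge0$ be a function of finitely many independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le2Z$, then*

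$$\Pr(Z\le\mathrm EZ-s)\le\exp\left(-\frac{s^2}{4\mathrm EZ+2s/3}\right).$$

*In particular, $\Pr(Z\le\mathrm EZ/2)\le e^{-\mathrm EZ/18}$.*

**An independent subsample.** Put $L=N/2$ and $a=\min\{1/L,\varepsilon/(4n)\}$. Give each $R$-cell $v$, of probability $P_v$, a total of $s_v=\lfloor P_v/a\rfloor$ *slots*.

The cell counts are independent $\mathrm{Poisson}(LP_v)$ variables. Write each as a sum of independent $\mathrm{Poisson}(La)$ variables, one per slot, and a Poisson remainder. Call a slot *filled* if its variable is at least two. Slots are filled independently with probability

$$p\ge e^{-La}(La)^2/2\ge(La)^2/6 .$$

Each cell has at least as many probes as filled slots. Given the sequence of $R$-values, its probes are independent draws from $P(\cdot\mid v)$. Assign its first probes to its filled slots. The slot contents are then independent: each is empty with probability $1-p$, and otherwise is a draw from its cell.

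Let $D'$ be the within-$S$-group sum of squares of $\eta$ over the assigned probes. Adding points cannot decrease $\min_c\sum_i(h_i-c)^2$, so $D\ge D'$.

**The mean.** Let $\mu=\sum_vas_vP(\cdot\mid v)$. This measure is dominated by $P$ and omits mass at most $na$. For an $S$-cell $u$, put

$$\mu_u=\mu(u),\qquad V_u=\min_{c\in[0,1]}\int_u(\eta-c)^2\,d\mu .$$

Then $\sum_uV_u\ge\varepsilon-na$. Since $V_u\le\mu_u$,

$$\sum_{u:\,\mu_u\ge a}V_u\ge\varepsilon-2na\ge\varepsilon/2. \tag{8}$$

A group of size $c$ contributes $c^{-1}\sum_{i<j}(h_i-h_j)^2$ to $D'$. Given that two specified slots contribute to $u$, and given their contents, the expected group size is at most $2+p\mu_u/a$. Also,

$$\mathrm E\sum_{i<j\text{ in }u}(h_i-h_j)^2=\frac{p^2}{2a^2}\iint_{u\times u}(\eta(x)-\eta(x'))^2\,d\mu\,d\mu=\frac{p^2}{a^2}\mu_uV_u .$$

No correction is needed for pairing a slot with itself, because $\eta$ is constant on each $R$-cell. Jensen's inequality and (8) now give

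$$\mathrm ED'\ge\frac pa\sum_u\frac{p\mu_u/a}{2+p\mu_u/a}\,V_u\ge\frac pa\cdot\frac p3\cdot\frac\varepsilon2\ge\frac{L\varepsilon(La)^3}{216}=2B .$$

**Concentration.** The infimum of $D'$ over one slot is attained by emptying it. If its probe is alone in its group, nothing changes. In a group of size $c\ge2$, the decrease is

$$\frac c{c-1}(h_i-\bar h)^2=\frac{c-1}c(h_i-\bar h_{-i})^2\le1,$$

where $\bar h$ and $\bar h_{-i}$ are the group means with and without $i$. The first expression shows that the decreases sum to at most $2D'$. Theorem 5 yields

$$\Pr(D<B)\le\Pr(D'\le\mathrm ED'/2)\le e^{-B/9}.\qquad■$$
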